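# Faster Linear Tabling for the Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

SLG-resolution and SLT-resolution are tabling methods for the well-founded semantics. Their published time bounds are $O(|P|N^{\Pi+1}\log N)$ and $O(|P|N^{\Pi+3}\log N)$. Here $|P|$ is the number of clauses, $\Pi$ is the largest body length, and $N$ is the number of atoms whose arguments have size at most a bound $s$. Of the two methods, only the slower is linear, that is, runs by backtracking on a stack.

We present a linear method called *SLF-resolution*. It terminates, and is sound and complete, for non-floundering queries whose subgoals and answers under the left-most rule, temporarily undefined answers included, have size at most $s$. Function symbols and non-ground answers are allowed, and $s$ need not be known. For fixed $\Pi$ and unit-cost unification we prove the following. (1) The method runs in time $O(|P|N^{e}\log N)$ and space $O(N^{1+\varepsilon})$, where $e=\min\{\Pi+1,\ \Pi/3+\log_4\Pi+3\}$. This exponent is below that of SLT-resolution for every $\Pi$, and below that of SLG-resolution for $\Pi\ge5$. (2) If linearity and the space bound are given up, time $O(|P|N^{\Pi/4+5/2})$ suffices for $\Pi\ge3$. (3) Under the Exponential Time Hypothesis, the exponent of every method is $\Omega(\Pi)$.

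## 1 Introduction

The well-founded semantics [21] gives every general logic program a three-valued model. A top-down procedure for it must cope with loops, both positive and through negation. Global SLS-resolution [16] interprets these loops correctly but may run forever. Tabling restores termination when the terms that arise have bounded size.

The standard tabling method is SLG-resolution, due to Chen and Warren [4]. It suspends a derivation that is waiting for answers and resumes it later. Shen, Yuan and You [18] asked for a method that is *linear*: each step should extend the most recent node or backtrack, so that one stack and the tables are all the memory needed. Their SLT-resolution replaces suspension by repeated search. They obtain the time bound $O(|P|N^{\Pi+3}\log N)$ [18, Theorem 5.7], against $O(|P|N^{\Pi+1}\log N)$ for SLG-resolution, and attribute the extra factor $N^2$ to linearity.

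Two questions follow. Is this factor necessary? And must each body literal cost a factor $N$, as it does in both bounds? We answer both negatively with *SLF-resolution* ("F" stands for the facts kept in its tables). Throughout, $\Pi$ is fixed and the query is $s$-bounded in the sense of Definition 3.2.

- SLF-resolution terminates and is sound and complete (Theorems 4.2 and 4.3). It has a linear implementation that meets the time bound of SLG-resolution and stores $O(N)$ atoms (Theorem 5.1).

- A second linear implementation has exponent $\Pi/3+\log_4\Pi+3$ and uses space $O(N^{1+\varepsilon})$ (Theorem 5.5). For long bodies its time bound is roughly the cube root of the earlier bounds.

- An implementation that is not linear has exponent $\Pi/4+5/2$ for $\Pi\ge3$, which is less than $\Pi+1$ (Theorem 5.6). Under the Exponential Time Hypothesis no exponent $o(\Pi)$ is possible (Theorem 5.7).

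The main new tool is Lemma 5.2. It expresses left-to-right unification with non-ground facts by a small family of finite constraint networks, in which every constraint has only about $N$ possible assignments. Such networks can then be split recursively.

Our boundedness condition differs from that of [18] by counting temporarily undefined answers. Example 3.1 shows that some change of this kind is unavoidable. Every non-floundering query to a function-free program satisfies our condition with $s=1$.

### 1.1 Notation and Terminology

We use the terminology of [12]. The program is $P$ and the top goal is $G_0=\ \leftarrow Q$, where $Q$ is an atom over the symbols of $P$. The computation rule is left-most. Every body has at most $\Pi\ge1$ literals.

We identify variants, and rename clauses and table entries apart before each use. For unification, $\neg p$ is treated as a new predicate symbol. The most general common instance of literals $C$ and $T$, when it exists, is written $C\sqcap T$.

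The *size* of a term is its number of symbol occurrences. The size of a literal is the largest size of one of its arguments. Let $s_0\ge1$ be the least positive bound on the sizes of $Q$ and of the literals of $P$. Let $N(t)$ be the number of atoms of size at most $t$ over the symbols of $P$, up to variants.

As in [18], an operation on a bounded number of atoms, such as unification, has unit cost, and a table access costs $O(\log N)$. Space is counted in atoms and machine words, apart from the program. Hidden constants depend only on $\Pi$ and, where it appears, on $\varepsilon$. They do not depend on $s$ or on the arities.

The augmented program $\bar P$ is $P\cup\{\bar p(\bar f(\bar c))\}$, where $\bar p,\bar f,\bar c$ are new symbols [16, 21].

## 2 The Well-Founded Semantics

We need a description of the well-founded model in terms of non-ground atoms. Ground atoms in this section may be taken over any language that contains the symbols of $P$.

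**Definition 2.1** For a set $K$ of ground atoms, $S(K)$ is the least set of literals such that:

1. $\neg B\in S(K)$ for every $B\in K$;
2. $H\sigma\in S(K)$ whenever $H\leftarrow L_1,\dots,L_k$ is in $P$, $T_1,\dots,T_k\in S(K)$, and $\sigma$ is an mgu of $\{L_i=T_i\}_{i\le k}$.

Let $\Gamma(K)$ be the set of ground atoms that are not instances of members of $S(K)$.

Thus $S(K)$ is the s-semantics of the positive program obtained from $P$ by reading negative literals as atoms and adding the unit clauses $\neg B$, $B\in K$. Its ground instances form the least Herbrand model of that program [8]. So $\Gamma(K)$ consists of the atoms that remain unprovable when the atoms of $K$ are assumed false. Van Gelder's alternating fixpoint theorem [20] takes the following form.

**Fact 2.1** *The set $F^*$ of atoms false in $WF(P)$ is the least fixpoint of the monotone operator $\Gamma^2$. The true atoms are the ground instances of atoms in $S(F^*)$. The atoms that are not false are the ground instances of atoms in $S(\Gamma(F^*))$.*

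We write $K_0=\Gamma(\emptyset)$, taken over the Herbrand universe of $P$. These are the ground atoms with no proof from the negation-free clauses.

## 3 SLF-Trees and SLF-Resolution

An SLF-tree applies a program clause at its root and only tabled facts below the root.

**Definition 3.1 (SLF-trees)** Let $C$ be an atom and $\mathcal A$ a set of literals. Take a clause $H\leftarrow L_1,\dots,L_k$ and $T_1,\dots,T_j\in\mathcal A$, with $0\le j\le k$. Let $\theta_i$ be an mgu of
$$H=C,\quad L_1=T_1,\ \dots,\ L_i=T_i .$$
If $\theta_j$ exists, these data form a *branch of $C$ over $\mathcal A$*. The branches, ordered by extension, form the *SLF-tree* of $C$.

- If $j<k$, the *outcome* of the branch is $L_{j+1}\theta_j$.
- If $j=k$, the branch is *full* and its outcome is $H\theta_k$. Its *fact* is $H\sigma$, where $\sigma$ is an mgu of $\{L_i=T_i\}_{i\le k}$.
- Given a bound $t$, the branch is *small* if $L_i\theta_i$ has size at most $t$ for $1\le i\le j$.

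*Call-free* branches are defined in the same way, without the equation $H=C$.

Note that $L_i\theta_i=L_i\theta_{i-1}\sqcap T_i$, and that the outcome of a full branch is $C\sqcap H\sigma$. We table the fact $H\sigma$ rather than the outcome. One copy of it then serves every call.

**Definition 3.2** $\mathit{Calls}$ is the least set of literals that contains $Q$, contains $B$ whenever it contains $\neg B$, and contains the outcomes of all non-full branches over $S(K_0)$ of its atoms. An *answer* is a literal $C\sqcap T$ with $C\in\mathit{Calls}$ and $T\in S(K_0)$.

For $s\ge s_0$, the goal $G_0$ is *$s$-bounded* if every negative member of $\mathit{Calls}$ is ground, and all members of $\mathit{Calls}$ and all answers have size at most $s$.

Operationally, these are the selected subgoals and their computed answers when a selected $\neg B$ starts a derivation for $B$, fails if $B$ has a negation-free proof, and is skipped otherwise. The first round of SLT-resolution also skips every negative literal whose atom has no such proof. However, it cuts loops, and the bounded-term-size property of [18, Definition 3.4] only constrains what survives the cutting. That is too little.

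**Example 3.1** Let $G_0=\ \leftarrow q$ and let $P_1$ be
$$\begin{array}{lll}
q\leftarrow p(X),r(X). & p(a)\leftarrow\neg w. & p(Y)\leftarrow p(X),e(X,Y).\\
w\leftarrow\neg w. & e(a,b).\quad e(b,c). & r(c).
\end{array}$$
The atoms $w$, $p(a)$, $p(b)$, $p(c)$ and $q$ are undefined in $WF(P_1)$.

SLT-resolution tables no undefined answers, and it forbids the inner call $p(X)$ to reuse the recursive clause. It therefore reaches $r(a)$ and $r(b)$ but never $r(c)$. Every branch for $q$ fails, and $q$ is reported false. So point 2 of [18, Theorem 4.8] does not hold as stated in the arXiv version.

Now let $e$ be the one-step relation of a two-counter machine, given by finitely many unit clauses. Let $a$ be its initial configuration, and let $r$ hold of the halting configurations. No answer for $p$ is tabled and the SLT-trees have bounded depth, so the program has the property of [18, Definition 3.4]. Yet $q$ is false exactly when the machine runs forever. No terminating procedure can be correct under that hypothesis alone.

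A *table* is a pair $(\mathcal C,\mathcal A)$ of sets of literals, called its calls and its facts.

**Definition 3.3** Let $t\ge s_0$ and let $J$ be a set of ground atoms. The function $\mathit{TABLE}(t,J)$ starts from the empty table and inserts literals of size at most $t$ by the following rules.

- **(T1)** Put $Q$ in $\mathcal C$. If $\neg B\in\mathcal C$ is ground, put $B$ in $\mathcal C$; if also $B\notin J$, put $\neg B$ in $\mathcal A$.
- **(T2)** Put in $\mathcal C$ the outcome of a non-full branch over $\mathcal A$ of an atom in $\mathcal C$.
- **(T3)** Put in $\mathcal A$ the fact of a full branch over $\mathcal A$ of an atom in $\mathcal C$.

It stops when nothing new results from (T1), or from a small branch whose outcome has size at most $t$.

The function $\mathit{DERIVE}(\mathcal A,K)$ starts from $\{\neg B\in\mathcal A: B\in K\}$. It adds facts of full call-free branches over the current set, provided they belong to $\mathcal A$. It stops when no small such branch gives anything new.

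Both functions may use branches that are not small, but need not. Our proofs hold for either choice. Clearly $\mathit{DERIVE}(\mathcal A,K)\subseteq\mathcal A\cap S(K)$. Put $\mathit{Neg}(\mathcal A)=\{B:\neg B\in\mathcal A\}$ and
$$\gamma_{\mathcal A}(K)=\{B\in \mathit{Neg}(\mathcal A): B\text{ is not an instance of a member of }\mathit{DERIVE}(\mathcal A,K)\}.$$

**Definition 3.4** A table returned by $\mathit{TABLE}(t,J)$ is *closed* if:

- **(C1)** its negative calls are ground;
- **(C2)** $C\sqcap T$ has size at most $t$ whenever it exists, for $C\in\mathcal C$ and $T\in\mathcal A$;
- **(C3)** every branch over $\mathcal A$ of an atom in $\mathcal C$ has an outcome of size at most $t$.

Given (C2), it suffices to check (C3) on small branches. Indeed, the outcome of a small non-full branch is then in $\mathcal C$, so its one-step extensions are small by (C2). Hence all branches are small.

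For a function-free program we use only the bound $t_0=1$. Otherwise, let $t_i$ be the largest $t$ with $N(t)\le2^iN(s_0)$. It can be found by enumerating atoms in order of size.

**Definition 3.5 (SLF-resolution)**

> **function** $\mathit{SLF}(P,G_0)$
>
> 1. **for** $t=t_0,t_1,\dots$ **do**
>    - $(\mathcal C',\mathcal A'):=\mathit{TABLE}(t,\emptyset)$;
>    - $J:=\mathit{Neg}(\mathcal A')-\gamma_{\mathcal A'}(\emptyset)$;
>    - $(\mathcal C,\mathcal A):=\mathit{TABLE}(t,J)$;
>    - **if** $(\mathcal C,\mathcal A)$ is closed **then** leave the loop.
> 2. $F:=\emptyset$; **repeat** $F:=\gamma_{\mathcal A}(\gamma_{\mathcal A}(F))$ **until** $F$ is unchanged.
> 3. **return** $\mathit{True}=\{Q\sqcap T:T\in \mathit{DERIVE}(\mathcal A,F)\}$ and $\mathit{Possible}=\{Q\sqcap T:T\in \mathit{DERIVE}(\mathcal A,\gamma_{\mathcal A}(F))\}$.

Step 1 finds the part of the program that matters for $Q$. Step 2 resolves negation within that part and generates no further calls.

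**Example 3.2** For $P_1$, step 1 tables the facts $\neg w$, $w$, $p(a)$, $p(b)$, $p(c)$, $e(a,b)$, $e(b,c)$, $r(c)$ and $q$. We have $\gamma_{\mathcal A}(\emptyset)=\{w\}$ and $\gamma_{\mathcal A}(\{w\})=\emptyset$, so $F=\emptyset$. The result is $\mathit{True}=\emptyset$ and $\mathit{Possible}=\{q\}$, which says that $q$ is undefined.

## 4 Soundness and Completeness of SLF-Resolution

One lemma gives both termination and correctness.

**Lemma 4.1** *Let $(\mathcal C,\mathcal A)$ be returned by $\mathit{TABLE}(t,J)$, let $K\cap J=\emptyset$, and let $D=\mathit{DERIVE}(\mathcal A,K)$. Suppose that one of the following holds:*

- *(i) the table is closed, and $\mathcal C^*=\mathcal C$;*
- *(ii) $G_0$ is $t$-bounded, $K\subseteq K_0$, and $\mathcal C^*=\mathcal C\cap\mathit{Calls}$.*

*Then for every $C\in\mathcal C^*$:*

1. *every $T\in S(K)$ that unifies with $C$ is in $D$;*
2. *every non-full branch of $C$ over $S(K)$ has its outcome in $\mathcal C^*$.*

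**Proof:** In both cases three properties hold. Negative members of $\mathcal C^*$ are ground. The literal $C\sqcap T$ has size at most $t$ for $C\in\mathcal C^*$ and $T\in D$. Finally, a small branch over $D$ of an atom in $\mathcal C^*$ has an outcome of size at most $t$, which by (T2) lies in $\mathcal C^*$ unless the branch is full.

Consider a branch of $C\in\mathcal C^*$ whose facts $T_1,\dots,T_j\in S(K)$ satisfy point 1 for all members of $\mathcal C^*$. We claim that it is a small branch over $D$. Suppose this holds for its prefix of length $i-1$. The outcome $L_i\theta_{i-1}$ of that prefix is in $\mathcal C^*$ and unifies with $T_i$. Hence $T_i\in D$, and $L_i\theta_i=L_i\theta_{i-1}\sqcap T_i$ has size at most $t$. This proves the claim, and shows that point 1 implies point 2.

We prove point 1 by induction on the construction of $T$ in $S(K)$. If $T=\neg B$, then $C=\neg B$ because $C$ is ground. Since $B\in K$, we have $B\notin J$. So $\neg B\in\mathcal A$ by (T1), and $\neg B\in D$.

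Otherwise $T=H\sigma$ is built from $T_1,\dots,T_k$. As $T$ unifies with $C$, these form a full branch of $C$. By the claim it is a small branch over $D$, so its outcome has size at most $t$. The fact $T$ is more general than the outcome, so $T\in\mathcal A$ by (T3). Dropping the equation $H=C$ makes every $L_i\theta_i$ more general. The call-free branch is therefore small too, and $T\in D$. $\Box$

**Theorem 4.2** *If $G_0$ is $s$-bounded, step 1 of SLF-resolution ends at or before the first $i$ with $t_i\ge s$. For a function-free program it ends at $i=0$. Every index $i$ used satisfies $N(t_i)\le2^iN(s_0)\le2N(s)$.*

**Proof:** In the function-free case we may take $s=1$. Let $t\ge s$.

Apply Lemma 4.1(ii) to $(\mathcal C',\mathcal A')$ with $K=K_0$. Point 2 and (T1) give $\mathit{Calls}\subseteq\mathcal C'$, by induction on the construction of $\mathit{Calls}$.

Next suppose that $\neg B\in\mathit{Calls}$ and $B\notin K_0$. Then $B$ is an instance of some $T\in S(\emptyset)$. Point 1, with $K=\emptyset$, puts $T$ in $\mathit{DERIVE}(\mathcal A',\emptyset)$. Also $\neg B\in\mathcal A'$ by (T1). Hence $B\in J$.

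It follows, by induction on the insertions into the second table, that $\mathcal C\subseteq\mathit{Calls}$ and $\mathcal A\subseteq S(K_0)$. Every literal mentioned in (C2) and (C3) is then a member of $\mathit{Calls}$ or an answer, and (C1) holds as well. So the table is closed.

If an index $i>0$ is used, then $t_{i-1}<s$, which means $2^{i-1}N(s_0)<N(s)$. For $i=0$ the inequality follows from $s_0\le s$. $\Box$

**Theorem 4.3** *Suppose step 1 ends with the bound $t$. Then step 2 ends within $N(t)+1$ rounds, and the following hold.*

1. *A ground instance of $Q$ is true in $WF(P)$ if and only if it is an instance of a member of $\mathit{True}$.*
2. *It is false in $WF(P)$ if and only if it is not an instance of a member of $\mathit{Possible}$.*
3. *If $\theta$ does not contain $\bar f$ or $\bar c$, then $WF(\bar P)\models\forall(Q\theta)$ if and only if $Q\theta$ is an instance of a member of $\mathit{True}$.*

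**Proof:** Work over any language containing the symbols of $P$. Each member of $J$ is an instance of a member of $S(\emptyset)$, so $\Gamma(K)\cap J=\emptyset$ for every $K$. Each $B\in \mathit{Neg}(\mathcal A)$ is in $\mathcal C$. Thus Lemma 4.1(i) gives, for $K\cap J=\emptyset$,
$$\Gamma(K)\cap \mathit{Neg}(\mathcal A)=\gamma_{\mathcal A}\big(K\cap \mathit{Neg}(\mathcal A)\big).\tag{1}$$
The stages of the iteration of $\Gamma^2$ from $\emptyset$ increase and are disjoint from $J$. By (1), their intersections with $\mathit{Neg}(\mathcal A)$ are the successive values of $F$. These become constant within $N(t)+1$ rounds. By (1) again, the intersections stay constant at all later stages, including transfinite ones. At the end, therefore,
$$F=F^*\cap \mathit{Neg}(\mathcal A),\qquad \gamma_{\mathcal A}(F)=\Gamma(F^*)\cap \mathit{Neg}(\mathcal A).$$
Points 1 and 2 follow from Fact 2.1 and from Lemma 4.1(i), applied to $C=Q$ with $K=F^*$ and $K=\Gamma(F^*)$.

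For point 3, use point 1 over the language of $\bar P$. The "if" direction is immediate. For the converse we use the usual argument with new symbols [16, 18]. Replace the variables $X_i$ of $Q\theta$ by the terms $\bar f^{\,i}(\bar c)$. The resulting atom is true, so it equals $A\beta$ for some $A\in\mathit{True}$. Since $A$ contains no new symbol, replacing each maximal subterm $\bar f^{\,i}(\bar c)$ in $\beta$ by $X_i$ shows that $Q\theta$ is an instance of $A$. $\Box$

## 5 Optimizations of SLF-Resolution

We now describe three implementations. By Theorem 4.2, the cost of step 1 is a geometric sum. It is therefore enough to bound one pass through that loop, together with steps 2 and 3, in terms of $N(t)$. In proofs we write $N$ for $N(t)$.

### 5.1 Using Each Combination of Facts Once

The first implementation is semi-naive evaluation [1, 23] of SLF-trees.

**Theorem 5.1** *On an $s$-bounded goal, SLF-resolution has a linear implementation that runs in time $O(|P|N(s)^{\Pi+1}\log N(s))$ and space $O(N(s))$.*

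**Proof:** Number the table entries in order of insertion, and process them in that order. To process an entry, apply (T1) to it and search depth-first for the small branches in which it is the newest entry. Make one search for each clause, each branch length, and each possible position of its first occurrence.

A branch involves one call and at most $\Pi$ facts. With one of these fixed, a search visits $O(N^\Pi)$ nodes on a stack of depth $O(\Pi)$. No node survives the search. There are $O(N)$ entries, so $\mathit{TABLE}$ takes time $O(|P|N^{\Pi+1}\log N)$. The same bound holds for testing (C1)–(C3).

The branches used by $\mathit{DERIVE}$ involve no call, so it takes time $O(|P|N^{\Pi}\log N)$. It is invoked $O(N)$ times.

It remains to obtain $\gamma_{\mathcal A}$ from $\mathit{DERIVE}$. In this implementation $\mathit{DERIVE}$ is monotone in $K$. During step 2, the sets $\mathit{DERIVE}(\mathcal A,F)$ increase and the sets $\mathit{DERIVE}(\mathcal A,\gamma_{\mathcal A}(F))$ decrease. For each of these two sequences and each $B\in \mathit{Neg}(\mathcal A)$, keep the number of current members that have $B$ as an instance. A fact enters or leaves each sequence $O(1)$ times, so all counters are maintained in time $O(N^2)$. $\Box$

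### 5.2 From Joins to Constraint Networks

To go further we must avoid enumerating the branches.

**Definition 5.1** A *join* is a list of literals $B_1,\dots,B_k,O$ with $k\le\Pi$. A *selection* is a tuple $T_1,\dots,T_k\in\mathcal A$ for which $\{B_i=T_i\}_{i\le k}$ is unifiable. Let $\mu_j$ be an mgu of the first $j$ equations.

The selection is *small* if every $B_j\mu_j$ has size at most $t$. Its *value* is $O\mu_k$ if this has size at most $t$, and the symbol $\mathit{big}$ otherwise. To *evaluate* the join is to list a set of values of selections that includes the value of every small selection.

The branches with a given call, clause and length $j$ are the selections of one join. It consists of $L_1\theta_0,\dots,L_j\theta_0$, followed by $L_{j+1}\theta_0$ or $H\theta_0$. The full call-free branches are the selections of $L_1,\dots,L_k,H$. Joins with $k=0$ are trivial, so we assume $k\ge1$.

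**Example 5.1** In the body $p(X,Y),q(X),r(Y)$, the last two literals have no common variable. After the fact $p(Z,Z)$ is used, however, each constrains the other. Which literals interact thus depends on the selection. Grounding the facts would hide most general answers and could produce infinitely many instances. Our remedy is to guess the structure of the bindings first, and to show that few guesses are needed.

A *network* has finitely many *unknowns*, each with a finite non-empty domain, and constraints numbered $1,\dots,k+1$. Each constraint has a *scope*, which is a set of unknowns, and accepts some of the assignments to its scope. Its *volume* is the number of all assignments to its scope. The last constraint attaches a *label* to each assignment it accepts. A *solution* is an assignment to all unknowns that every constraint accepts.

**Lemma 5.2** *Let $\varepsilon>0$. For every join one can enumerate, in time $O(N^\varepsilon)$, a family of $O(N^\varepsilon)$ networks with the following properties.*

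1. *Every constraint has volume $O(N^{1+\varepsilon})$.*
2. *The labels of their solutions form an evaluation of the join.*
3. *Only acceptance by the constraints $j\le k$ depends on $\mathcal A$. Such a constraint accepts an assignment if and only if some $T\in\mathcal A$ passes a test involving only that assignment and $T$. This test, and the last constraint, take time $O(N^\varepsilon)$.*

**Proof:** If some $B_j$ has size greater than $t$, no selection is small and the empty family will do. If $O$ has size greater than $t$, replace it by an atom without arguments and change every label to $\mathit{big}$. So assume that all literals of the join have size at most $t$.

Let $a$ be the largest arity of a predicate and $d$ the number of constants. The *leaves* of a literal are its occurrences of variables and constants. Its *inner nodes* are its occurrences of function symbols of positive arity. Let $m\ge1$ be the largest number of leaves in an atom of size at most $t$, taking $m=1$ if there are none. Put $n=(2\Pi+1)m$.

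For a literal $E$, let $\varphi(E)$ be the product, over its inner nodes, of the number of symbols with the arity of that node. If $E$ has size at most $t$ and $\lambda$ leaves, then relabelling its nodes gives
$$N\ \ge\ \varphi(E)\max\{d^\lambda,b_\lambda\},\tag{2}$$
where $b_\lambda$ is the number of partitions of a $\lambda$-element set. We have $\log b_\lambda\sim\lambda\log\lambda$ and $N\ge b_m$. Hence any factor $2^{o(m\log m)}$ is $O(N^\varepsilon)$. We call factors that are $O(N^\varepsilon)$ for every $\varepsilon>0$ *negligible*.

*Step 1: runs.* A small selection determines substitutions $\delta_1,\dots,\delta_k$ as follows. Put $C_j=B_j\delta_1\cdots\delta_{j-1}$. Write $A_j=C_j\sqcap T_j$ using only variables not used before. Let $\delta_j$ have the variables of $C_j$ as its domain and satisfy $C_j\delta_j=A_j$.

We call such a sequence, with every $A_j$ of size at most $t$, a *run*. Each step is a unification followed by a renaming. So runs correspond to small selections, and $O\delta_1\cdots\delta_k$ is a variant of $O\mu_k$.

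Create a *cell* for each variable of the join, each variable of each $A_j$, and each occurrence of a constant in a term $V\delta_j$. There are at most $(k+1)m+km\le n$ cells. The *origin* of a variable of the join is the set of positions of the literals that contain it, where $O$ has position $k+1$. The origin of any other cell is the step $j$ that created it.

A cell is *bound at $j$* if it is in the domain of $\delta_j$. No cell is bound twice. The *successor* of a cell $V$ bound at $j$ is the cell at the left-most leaf of $V\delta_j$. Successors are created later, so these links form a forest. Its roots are the constant cells and the cells that are never bound.

*Step 2: skeletons.* Divide the constants into at most $n$ blocks, each of at most $\lceil d/n\rceil$ elements. Arrange the trees of the forest so that those with unbound roots come first and the others follow in the order of the blocks of their constants. Number the cells in preorder. The *skeleton* of the run records:

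- the resulting ordered forest;
- the origin of each cell, and whether it is a constant cell, unbound, or bound at a specified step;
- the block of each constant cell;
- for each cell $V$ bound at $j$, the *shape* of $V\delta_j$, that is, its tree with all labels erased;
- for each cell, the set of constraints that read it, as defined in Step 3.

We enumerate all records of this form that meet the following conditions, which hold for runs. A cell created at a step is bound, if at all, at a later step. A cell bound at $j$ has a successor of origin $j$. Constant cells have a step as their origin. The shapes bound at any one step have at most $at$ nodes in total.

Apart from the shapes there are $2^{O(n)}$ choices. Indeed, there are $2^{O(n)}$ ordered forests, the blocks form a non-decreasing sequence, and the remaining data take $O(1)$ bits per cell. For the shapes we distinguish three cases.

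- If $P$ is function-free, there is one shape.
- Suppose some function symbol has arity $r\ge2$. Then $r<t$, and a term with $\lfloor(t-1)/r\rfloor$ occurrences of this symbol has at least $t/4$ leaves. So $m\ge at/4$. The shapes together form an ordered forest with $O(m)$ nodes, which gives $2^{O(m)}$ choices.
- Suppose all symbols of positive arity are unary and there are at least two. Then $m=a$, there are at most $t^n$ choices, and $N\ge2^{a(t-1)}$. For each $\eta>0$ we have $t\le c_\eta2^{\eta(t-1)}$ with a constant $c_\eta$. Thus $t^n\le c_\eta^nN^{\eta(2\Pi+1)}$.

In each case the number of skeletons and the size of a skeleton are negligible. The one remaining case, a single unary function symbol, is treated in Step 6.

*Step 3: the network of a skeleton.* There are three kinds of unknown.

- For each variable of the join, an unknown chooses a cell with the origin of that variable.
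- For each cell bound at $j$, an unknown chooses a *filling* of its shape. This consists of a symbol of the right arity for each inner node, and a cell of origin $j$ for each leaf other than the left-most. The left-most leaf holds the successor.
- For each constant cell, an unknown chooses a member of its block.

Skeletons that give an empty domain are discarded. The scope of a constraint contains the unknowns for the variables of its literal and for the cells that the skeleton says it reads.

Constraint $j\le k$ first checks that the variables of $B_j$ receive distinct cells, and substitutes these cells into $B_j$. It then *unfolds* the literal from left to right. Constant cells are replaced by their constants, and cells bound before $j$ by their filled shapes, until none remain. Call the result $C$. The constraint checks that the cells in $C$ are exactly those bound at $j$. It unfolds these also, together with the constant cells they introduce, and obtains $A$.

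It rejects if a check fails, if the size exceeds $t$, or if it needs an unknown outside its scope. Otherwise it accepts exactly when $A$ is a variant of $C\sqcap T$ for some $T\in\mathcal A$.

The last constraint makes the same distinctness and scope checks, and unfolds all bound and constant cells in $O$. Before each replacement it inspects the shape. If the replacement would make the size exceed $t$, it stops and accepts with label $\mathit{big}$. Otherwise it accepts, and the label is the final literal.

A constraint *reads* the cells that it replaces. For a run, this defines the last item of the skeleton. Point 3 is clear from the construction.

*Step 4: correctness.* A run gives a solution of the network of its skeleton. The label is the value of the selection, since unfolding never decreases size.

Conversely, take a solution. Distinct variables of the join receive distinct cells: variables of different origins have disjoint domains, and variables of the same origin occur in a common literal. Identify the variables with their cells. Let $\delta_j$ send each cell bound at $j$ to its filled shape, with constants inserted.

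The variables introduced by $\delta_j$ have origin $j$, so they have not been used before and are not bound at any step up to $j$. The literal $C$ built by constraint $j$ is therefore $B_j\delta_1\cdots\delta_{j-1}$. The checks say that $\delta_j$ has the required domain and that $C\delta_j=C\sqcap T_j$ for some $T_j\in\mathcal A$. Thus the solution describes a run, and its label is the corresponding value.

*Step 5: volume.* Consider a constraint in the skeleton of a run. Let $E$ be the last literal it builds, and let $E$ have $\lambda$ leaves. This literal has size at most $t$.

Each variable of the initial literal contributes a factor of at most $n$ to the volume, and occupies at least one leaf. A bound cell whose shape has $l$ leaves contributes at most $n^{l-1}$, times the number of choices for its inner nodes. Replacing it adds $l-1$ leaves and adds those inner nodes to the literal. Each constant cell read accounts for a different leaf of $E$. The volume is therefore at most
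$$\varphi(E)\,n^\lambda\max\{1,\lceil d/n\rceil\}^\lambda\ \le\ \varphi(E)(n+d)^\lambda .$$
Now $(n+d)^\lambda\le2^\lambda\max\{d^\lambda,n^\lambda\}$ and $n^\lambda\le\exp(n)\,\lambda!$. By (2), the volume is at most
$$N\cdot2^m\exp(n)\max_{\lambda\le m}\frac{\lambda!}{b_\lambda}\ =\ N\cdot2^{o(m\log m)}.\tag{3}$$
We discard every skeleton with a larger volume. No run is lost.

*Step 6: a single unary symbol $f$.* Here $m=a$, and every term is $f^h(z)$ with $z$ a variable or constant. Write $E^\circ$ for $E$ with every $f$ erased.

If a system of equations has an idempotent mgu $\mu$, then $\mu^\circ$ is an mgu of the erased system. To see this, run the unification algorithm on both systems. Decomposing $f(u)=f(v)$ leaves the erased equation unchanged. Eliminating $X=f^h(z)$, where $z\ne X$, becomes eliminating $X=z$.

Take the function-free networks of the erased join. Extend each skeleton by assigning every unbound root to one of the $k+1$ constraints, which is a negligible number of choices. For each variable $X$ of the join, add an unknown $h_X\in\{0,\dots,kt\}$ to the scopes of the literals that contain $X$. Define
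$$X\theta=f^{h_X}(z),$$
where $z$ is the root of the tree containing the cell of $X$. If this root is a constant cell, $z$ is its constant, and the root is added to those scopes.

Constraint $j\le k$ now asks for one $T\in\mathcal A$ satisfying three conditions:

- $T^\circ$ passes the erased test;
- $B_j\theta=T\rho$ for some substitution $\rho$;
- every root assigned to $j$ is the value of a variable of $B_j$ under $\theta$, or of a variable of $T$ under $\rho$.

The last constraint keeps its distinctness check. It also requires every root assigned to it to be the value of a variable of $O$. Its label is $O\theta$, or $\mathit{big}$ if this has size greater than $t$.

Let a small selection have idempotent mgu $\mu$. Each step of its run adds fewer than $t$ symbols to a term, so the heights $h_X$ are in range. The unbound roots of the erased run correspond to the variables that occur in the join after applying $\mu$. Each of these is a variable of the join or of some $T_j$, and is fixed by $\mu$. Assign it to a constraint in which it occurs. This gives a solution with the right label.

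Conversely, in a solution, $\theta$ and the substitutions $\rho$ together unify $\{B_j=T_j\}_{j\le k}$. They therefore have the form $\mu\beta$, where $\mu$ is an idempotent mgu. By Step 4, $\theta^\circ$ and $\mu^\circ$ agree on the join up to renaming. Hence $\beta$ sends the distinct variables $y$ of the $\mu$-instance of the join to terms $f^{g_y}(z_y)$ with distinct unbound roots $z_y$.

Each $z_y$ is itself the value of a variable $U$ of the join or of some $T_j$. So $U\mu$ is a variable that $\beta$ sends to $z_y$. Since $T_j\mu=B_j\mu$, this variable occurs in the $\mu$-instance of the join. It must be $y$, and so $g_y=0$. Thus $O\theta$ is a variant of $O\mu$.

Finally, a literal has at most $a$ variables, and each leads to at most one constant cell. For skeletons of runs, each volume is thus at most $(n+d)^a(kt+1)^a$. Since $N\ge t^a\max\{d^a,b_a\}$, this is at most $(k+1)^a$ times the bound (3). We again discard skeletons with larger volume. $\Box$

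### 5.3 Solving the Networks

Consider a network with $q\ge2$ constraints, each of volume at most $M\ge2$. Give an unknown with domain size $u$ the *weight* $\log_Mu$. Every scope then has weight at most 1. The random choices in this subsection only prove existence. Since $q$ is fixed, suitable partitions and orders can be found by exhaustive search. Define
$$\Phi(W)=\frac{W+1}{3}+\log_4\max\{W,2\}.$$

**Lemma 5.3** *The labels of all solutions can be listed, possibly with repetitions, by a depth-first search that tries $O(M^{\Phi(q)})$ partial assignments and stores only the current one.*

**Proof:** The search works on a set $Z$ of constraints whose unassigned unknowns occur in no constraint outside $Z$. For $v\in Z$, let $w_v\le1$ be the weight of the unassigned unknowns in its scope, and put $W=\sum_{v\in Z}w_v$. We show by induction that the unknowns assigned along any path of the recursion weigh at most $\Phi(W)$.

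Suppose $W\le8$. Enumerate the assignments to all unknowns that occur in at least two constraints, and then treat each constraint separately. If the constraint being treated has remaining weight $p\le1$, the total weight is at most
$$(W-p)/2+p\le(W+1)/2 .$$
This is at most $\Phi(W)$. For $W\le2$ the inequality is immediate. On $[2,8]$ it follows by concavity from equality at both ends.

Suppose $W>8$. Order $Z$ by independent uniform times in $[0,1]$. Let $z$ be the first constraint at which the accumulated sum of the $w_v$ exceeds $W/2$. Let $Z_1$ and $Z_2$ consist of the constraints before and after $z$. Each has total weight at most $W/2$.

For distinct $u,v\in Z$ we claim that
$$\Pr[u\in Z_1,\ v\in Z_2]\le\tfrac14 .$$
Fix the times of all other constraints. On this event, $z$ is the first of them at which $w_u$ plus their accumulated weight exceeds $W/2$. Its time $\tau$ is therefore already determined. The event requires $u$ to precede $\tau$ and $v$ to follow it, which has probability $\tau(1-\tau)\le1/4$.

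Call an unassigned unknown *crossing* if it occurs in both $Z_1$ and $Z_2$ but not in $z$. For an unknown occurring in $r$ constraints, fix a cyclic order of those constraints. If the unknown is crossing, one of the $r$ consecutive pairs goes from $Z_1$ to $Z_2$. So it is crossing with probability at most $r/4$. Some order therefore has crossing unknowns of total weight $c\le W/4$. Fix such an order.

Enumerate the assignments to the unknowns of $z$ and the crossing unknowns. The parts $\{z\}$, $Z_1$ and $Z_2$ are now independent, and each $Z_i$ has remaining weight at most $W/2-c$. The function $\Phi$ is increasing and has slope less than 1. The weight along a path is thus at most
$$1+c+\Phi(W/2-c)\ \le\ 1+W/4+\Phi(W/4)\ =\ \Phi(W).$$

In both cases, handle the part that contains the labelling constraint last. For the other parts, decide only whether a solution exists, and backtrack if it does not. When the labelling constraint finally accepts, all other constraints are known to be satisfiable together with it, so its label is output. Every label of a solution is reached in this way. The recursion has $O(q)$ parts, and initially $W\le q$. $\Box$

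For the third implementation we arrange the constraints in a line. For a set $Z$ of constraints, let $\mathit{cut}(Z)$ be the weight of the unknowns that occur both inside and outside $Z$.

**Lemma 5.4** *Suppose every unknown occurs in at least two constraints. Then the constraints can be ordered so that, for every $i$, the unknowns occurring both at a position $\le i$ and at a position $\ge i$ weigh at most $q/4+1$.*

**Proof:** Put $\kappa=(q+2)/4$, and choose a random set $Z$ of $\lfloor q/2\rfloor$ constraints. A given ordered pair goes from $Z$ to its complement with probability at most $q/(4(q-1))$. The cyclic argument above shows that some such $Z$ has
$$\mathit{cut}(Z)\le\frac{q^2}{4(q-1)}\le\kappa .$$

Now let $Y$ be any set with $2\le|Y|\le2\kappa$ and $\mathit{cut}(Y)\le\kappa$. Write $\mathit{cut}(Y)=x+y$, where $x$ is the weight of the cut unknowns that occur exactly once in $Y$. Remove a random member of $Y$. The expected weight leaving the cut is $x/|Y|$. The expected weight entering it is at most $(|Y|-x-2y)/|Y|$. Some removal therefore leaves a cut of at most
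$$\mathit{cut}(Y)\,(1-2/|Y|)+1\le\kappa .$$
Empty both $Z$ and its complement by such removals. List $Z$ in reverse order of removal, followed by its complement in order of removal. Every prefix has cut at most $\kappa$.

An unknown counted at position $i$ belongs to at least two of three sets: the cut before $i$, the cut after $i$, and the scope at $i$. The total weight is at most $(2\kappa+1)/2=q/4+1$. $\Box$

### 5.4 Computational Complexity of SLF-Resolution

**Theorem 5.5** *Fix $\Pi\ge1$ and $\varepsilon>0$. On every $s$-bounded goal, and without knowing $s$, SLF-resolution has a linear implementation that returns the sets described in Theorem 4.3 in space $O(N(s)^{1+\varepsilon})$ and time*
$$O\big(|P|\,N(s)^{e}\log N(s)\big),\qquad e=\min\Big\{\Pi+1,\ \frac{\Pi}{3}+\log_4\Pi+3\Big\}.$$

**Proof:** For $\Pi\le4$ the minimum is $\Pi+1$, and Theorem 5.1 applies. Let $\Pi\ge5$. Apply Lemma 5.2 with a parameter $\eta\le\varepsilon$, to be chosen small in terms of $\Pi$.

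To evaluate a join, take its networks one at a time. For each, record in bit arrays which assignments the constraints accept. This takes time $N^{2+O(\eta)}$ and space $O(N^{1+\eta})$. Then run the search of Lemma 5.3. Since $\Phi(\Pi+1)>2$, one join takes time $N^{\Phi(\Pi+1)+O(\eta)}$.

Implement $\mathit{TABLE}$ by passes, stopping when a pass changes nothing. A pass does three things.

- It applies (T1).
- It evaluates the joins for the non-full branches of every atom in $\mathcal C$, and inserts their values other than $\mathit{big}$ into $\mathcal C$.
- It evaluates the call-free join of every clause, and inserts into $\mathcal A$ the values that unify with a member of $\mathcal C$.

A value of the last kind is the fact of a full branch of that member. Conversely, a small full branch with an outcome of size at most $t$ gives a small call-free selection whose value is its fact. So this meets Definition 3.3.

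There are $O(N)$ passes, each with $O(|P|N)$ joins. Condition (C3) is tested by one further pass that includes the joins for full branches and looks for $\mathit{big}$. This is correct by the remark after Definition 3.4.

Similarly, $\mathit{DERIVE}$ needs $O(N)$ passes of $|P|$ joins, and it is invoked $O(N)$ times. Altogether $O(|P|N^2)$ joins are evaluated. The remaining comparisons take time $O(|P|N^3\log N)$. The exponent is thus
$$2+\Phi(\Pi+1)+O(\eta)=\frac\Pi3+\frac83+\log_4(\Pi+1)+O(\eta).$$
Since $\log_4(1+1/\Pi)<1/3$, this is at most $\Pi/3+\log_4\Pi+3$ for small enough $\eta$.

Every search extends its most recent node or backtracks, and no node is suspended. Only the tables and the loop counters are kept from one join to the next. $\Box$

The next implementation keeps intermediate states from one search to another, and so is not linear.

**Theorem 5.6** *For fixed $\Pi\ge3$, the same output can be computed on every $s$-bounded goal in time $O(|P|N(s)^{\Pi/4+5/2})$.*

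**Proof:** We maintain each join while facts are added, instead of evaluating it again. Let $M=O(N^{1+\eta})$ bound the volumes in Lemma 5.2.

In each network, drop the unknowns that occur in only one constraint. A reduced assignment is accepted as soon as one of its extensions is. Test every new fact against the at most $M$ original assignments of each constraint. Over all facts, this takes time $N^{2+O(\eta)}$.

Order the $q\le\Pi+1$ constraints by Lemma 5.4 and form a layered graph. The vertices of layer $i$ are the assignments to the cut after position $i$. Layers $0$ and $q$ thus consist of a single source and a single sink. A potential edge from layer $i-1$ to layer $i$ is an assignment to the unknowns counted at position $i$ in Lemma 5.4. It is inserted when the constraint at that position accepts it. Solutions correspond to paths from source to sink, and there are $O(M^{q/4+1})$ potential edges.

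Edges are only inserted. We can therefore maintain the vertices reachable from the source, and those that reach the sink, handling each edge $O(1)$ times. Consider a reduced assignment of the labelling constraint. When one of its edges first lies on a source-sink path, output the labels of its accepted extensions. Since $(\Pi+5)/4\ge2$, maintaining one join throughout an invocation of $\mathit{TABLE}$ or $\mathit{DERIVE}$ takes time $N^{(\Pi+5)/4+O(\eta)}$.

The function $\mathit{TABLE}$ maintains $O(|P|N)$ joins, creating those for a call when that call is inserted. It compares each distinct call-free value with each call once. Each of the $O(N)$ invocations of $\mathit{DERIVE}$ maintains $|P|$ joins, and obtaining $\gamma_{\mathcal A}$ from it costs $O(N^2)$. The total is $|P|N^{\Pi/4+9/4+O(\eta)}$, which gives the result for small $\eta$. $\Box$

Finally, the exponent must grow linearly with $\Pi$. By the sparsification lemma [11], the Exponential Time Hypothesis implies that, for some $\delta>0$, satisfiability of 3-CNF formulas with $r$ clauses cannot be decided in time $O(2^{\delta r})$.

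**Theorem 5.7** *Assume the Exponential Time Hypothesis, with $\delta$ as above. Suppose an algorithm decides ground queries to positive, non-recursive, function-free programs of body length at most $\Pi$ in time $O(|P|N(1)^e)$, where $e\ge0$. Then $e\ge\delta\Pi/6-1/2$.*

**Proof:** Divide the $r$ clauses of a formula into $\Pi$ groups, each involving at most $v=3\lceil r/\Pi\rceil$ Boolean variables. Classify the Boolean variables by the set of groups in which they occur. Cut each class into chunks of $b=\lceil v/2^\Pi\rceil$ variables, allowing one shorter chunk per class. A group then involves at most $v/b+2^\Pi\le2^{\Pi+1}$ chunks.

Use one logical variable per chunk, and bit strings of length $b$ as constants, padding short chunks with zeros. Let the unit clauses for $p_i$ list the satisfying assignments of group $i$. Add the clause
$$g\leftarrow p_1(\vec X_1),\dots,p_\Pi(\vec X_\Pi),$$
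where $\vec X_i$ lists the chunks of group $i$. Then $g$ is true exactly when the formula is satisfiable. Moreover $|P|=O(2^v)$ and
$$N(1)\le(\Pi+1)\big(2^b+2^{\Pi+1}\big)^{2^{\Pi+1}}=O(2^{2v}).$$
The algorithm thus decides satisfiability in time $r^{O(1)}2^{(3+6e)r/\Pi}$. Hence $(3+6e)/\Pi\ge\delta$. $\Box$

## 6 Related Work

The closest results are the bounds for SLG-resolution [4] and SLT-resolution [18]. We know of no smaller exponent for programs with function symbols, negation and non-ground answers. Omitting factors of $\log N$, the comparison is as follows.

| Method | Exponent of $N$ | Linear |
|---|---|---|
| SLT-resolution [18] | $\Pi+3$ | yes |
| SLG-resolution [4] | $\Pi+1$ | no |
| Theorem 5.5 | $\min\{\Pi+1,\ \Pi/3+\log_4\Pi+3\}$ | yes |
| Theorem 5.6, for $\Pi\ge3$ | $\Pi/4+5/2$ | no |

Each of the earlier methods states its size condition in terms of its own derivations. All the size conditions hold for function-free programs. We do not claim that Definition 3.2 covers every query on which SLG-resolution terminates, or its extension by subgoal abstraction [15].

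SLTNF-resolution [17] is a later linear method with better loop handling, which its authors still describe as more costly in time than SLG-resolution. Obtaining a fixpoint by repeated searches over tables goes back to Dietrich [7]. Zhou, Sato and Shen [23] brought semi-naive evaluation into linear tabling. Theorem 5.1 combines these ideas with the s-semantics [8] and the alternating fixpoint [20].

For propositional programs with few positive body atoms, faster computations of the well-founded model are given in [2, 13]. They address the cost of alternation, whereas our gain comes mainly from the cost of unifying a body with its answers. Tekle and Liu [19] give precise bounds for tabled Datalog.

Decomposing a conjunction over ground relations is well established. The search in Lemma 5.3 is an instance of pseudo-tree search [9] and recursive conditioning [5]; see [6] for recent time-space trade-offs. Decompositions are also used for conjunctive queries [14] and for grounding rules [3]. Lemmas 5.3 and 5.4 supply the explicit worst-case exponents needed here. Lemma 5.2 is what makes these methods apply to non-ground facts with function symbols, without losing a constant factor in the exponent. Its cells are modelled on the heap of the Warren Abstract Machine [22].

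Harvey and Wood [10] showed that the line graph of $K_q$ has treewidth $(1/4+o(1))q^2$. Taking one unknown for each pair of constraints, this shows that the coefficient $1/4$ in Lemma 5.4 cannot be reduced by passing to general tree decompositions.

## 7 Conclusion

For $s$-bounded queries and fixed body length, linear tabling can meet the time bound of SLG-resolution while storing only $O(N)$ atoms. With slightly more space, the leading term of its exponent falls from $\Pi$ to $\Pi/3$. Without linearity it falls to $\Pi/4$.

These are worst-case results. The constants in Lemma 5.2 grow rapidly with $\Pi$, and direct enumeration is preferable when the tables are small. We have not treated cuts or floundering queries. For $\Pi\le2$ we only match the time bound of SLG-resolution. Theorem 5.7 shows, conditionally, that the best exponent is $\Theta(\Pi)$, but its leading coefficient remains open.
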